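# An algorithmic obstruction to characterizing almost global synchronization on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed, multiply connected manifold, the intrinsic and extrinsic gradient descent consensus flows both fail to synchronize almost globally on some connected network. On spheres of dimension at least two, the extrinsic flow succeeds on every connected network. This paper shows that no effective criterion separates the two behaviours in general, even when the manifold is a fixed, simply connected product of spheres. It is undecidable whether the extrinsic flow synchronizes almost globally on all connected networks, given a polynomial embedding of $(\mathcal S^3)^{10}$ with rational coefficients. The same holds for the intrinsic flow, given a polynomial metric on $\mathcal S^3\times\mathcal S^3\times\mathcal S^{211}$ with rational coefficients. It is also undecidable whether such a metric has a closed curve of locally minimum length. In each of our instances, either every weighted network synchronizes almost globally or some unweighted cycle has a stable equilibrium away from consensus. The size of the smallest failing network has no computable bound.

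*Key words:* Synchronization, consensus, manifolds, closed geodesics, undecidability.

## 1 Introduction

Gradient descent on a sum of squared distances is the basic consensus protocol on a manifold. Distances are measured either along geodesics (Tron et al., 2013) or along chords in an ambient space (Sarlette and Sepulchre, 2009). Markdahl (2018, 2021) found two obstructions to almost global convergence: a nontrivial fundamental group and, for the intrinsic flow, a closed curve of strictly locally minimum length. Both are detected by a long cycle of agents. It is natural to try to extend these obstructions to a test that decides whether a given manifold synchronizes all networks.

Later work makes such a test look plausible. The extrinsic flow synchronizes all connected networks on $\mathcal S^d$ for $d\ge2$ (Markdahl et al., 2018). McRae and Boumal (2024) extended this to the real Stiefel manifolds $\mathsf{St}(p,n)$ with $p\le n-2$, as conjectured by Markdahl (2018). Kajigaya (2023) ruled out stable geodesic networks on several classes of homogeneous spaces, while Cheng (2024) constructed stable ones on convex hypersurfaces. The positive results rest on finite certificates, which average the second variation over a family of vector fields in the manner of Lawson and Simons (1973) and Howard and Wei (1986).

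This paper proves that no general test exists. For each flow we fix a simply connected manifold and vary only its geometry, which is specified by polynomials with rational coefficients. Synchronization of all networks is then undecidable, and no recursively enumerable family of certificates covers all synchronizing instances. The smallest failing network can be larger than any computable function of the description of the manifold. Our manifolds are products of spheres of large dimension, and we make no claim about low dimensions.

Undecidability is known for other stability problems. Examples are boundedness of matrix products (Blondel and Tsitsiklis, 2000), Lyapunov stability of polynomial vector fields (Korda, 2026), and global asymptotic stability of homogeneous ones (Shevchenko et al., 2026). Those results do not apply to consensus flows. For instance, an equilibrium of the extrinsic flow on a polynomially embedded manifold is stable exactly when it is a local minimizer (Absil and Kurdyka, 2006), and this is decidable. Here the difficulty comes from the unbounded size of the network. In geometry, Nabutovsky (1996) used unsolvable word problems in the fundamental group to produce closed geodesics, whereas our manifolds have trivial fundamental group.

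The construction can be pictured as follows. Every agent carries a *switch*, a *clock* and some *registers*. An edge pays a penalty unless its two agents agree or one is obtained from the other by a legal move of a machine. The penalty vanishes when the switches are at the pole $1\in\mathcal S^3$, and there the geometry is close enough to a product of round spheres that only consensus is stable. If any edge pays a penalty, the whole network can lower its disagreement by moving its switches. Hence a stable configuration other than consensus has no illegal edges. The balance of forces on the clocks then produces a closed run of the machine. Conversely, a closed run can be laid out on a cycle of agents.

## 2 Preliminaries

We identify $\mathcal S^3$ with the unit quaternions $\sigma=\sigma_0+\sigma_1\mathbf i+\sigma_2\mathbf j+\sigma_3\mathbf k$. Brackets and bars denote Euclidean inner products and norms. A metric on a product of unit spheres is *polynomial* if it is the restriction of a symmetric tensor with polynomial entries. A nonconstant closed curve has *locally minimum length* if no closed curve that is uniformly close to it is shorter.

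We use two undecidable problems.

**Theorem 1 (Matiyasevich; see Jones, 1982).** *No algorithm decides whether a polynomial $P\in\mathbb Z[m_1,\dots,m_9]$ has a zero in positive integers.*

**Theorem 2 (Bell and Potapov, 2010, Theorem 12).** *Let $\mathsf F_2$ be the free group of rank two. No algorithm decides, given 48 elements of $\mathsf F_2\times\mathsf F_2$, whether some nonempty product of them, with repetitions allowed, is the identity.*

On $\mathcal S^d$, let $T_a^t$ be the flow of the conformal field $X_a(y)=e_a-y_ay$, for $a=0,\dots,d$. For a function $f$ of several points or of a tangent vector, put
$$\mathcal Lf=\sum_a\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}f\circ T_a^t,$$
where the flow moves all arguments simultaneously. On a product of spheres, $\mathcal L$ is the sum of these operators over the factors. The following computation is the standard one behind the averaging method.

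**Lemma 3.** *On $\mathcal S^d$ with $d\ge3$,*
$$\mathcal L|y-y'|^2\le-2|y-y'|^2,\qquad \mathcal L|\mathrm dy|^2\le-2|\mathrm dy|^2. \tag{1}$$

**PROOF.** Let $f=|y-y'|^2$. Then $X_af=-(y_a+y_a')f$ and $X_ay_a=1-y_a^2$. Hence $\mathcal Lf=(|y+y'|^2-2d)f\le(4-2d)f$. Similarly, $X_a|\mathrm dy|^2=-2y_a|\mathrm dy|^2$ gives $\mathcal L|\mathrm dy|^2=(4-2d)|\mathrm dy|^2$. ∎

## 3 Consensus on Riemannian manifolds

A *network* is a finite, connected, simple graph with vertices $1,\dots,N$, edge set $\mathcal E$ and symmetric weights $w_{ij}>0$. The cycle on $N$ vertices with unit weights is denoted by $\mathcal H_N$. The state is $x\in\mathcal M^N$, where $\mathcal M$ is closed and connected. The consensus manifold $\mathcal C$ is the diagonal of $\mathcal M^N$.

### 3.1 Intrinsic consensus

Given a metric $g$, the intrinsic disagreement is
$$V(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\,d_g(x_i,x_j)^2. \tag{2}$$
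A *net* $\gamma$ consists of vertices $x_i$ and smooth curves $\gamma_{ij}:[0,1]\to\mathcal M$ from $x_i$ to $x_j$, one for each edge, with $\gamma_{ji}$ the reverse of $\gamma_{ij}$. Its energy is
$$E(\gamma)=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\int_0^1g(\dot\gamma_{ij},\dot\gamma_{ij}).$$
Let $\mathcal N(x)$ be the set of nets with vertices $x$ whose edges are minimizing geodesics. Put $G(\gamma)=\big(-\sum_jw_{ij}\dot\gamma_{ij}(0)\big)_{i=1}^N$. The intrinsic flow is
$$-\dot x\in\operatorname{conv}\{G(\gamma)\mid\gamma\in\mathcal N(x)\}\quad\text{for almost all }t. \tag{3}$$
Away from cut loci this is the usual protocol $\dot x_i=\sum_jw_{ij}\log_{x_i}(x_j)$. On cut loci it allows every choice of minimizing geodesics. Lipschitz solutions exist for all time, since the right-hand side is bounded and has closed graph and convex values.

### 3.2 Extrinsic consensus

Given an embedding $F$ of $\mathcal M$ in a Euclidean space, the extrinsic flow is $\dot x=-\nabla U$, where
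$$U(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\,|F(x_i)-F(x_j)|^2 \tag{4}$$
and the gradient refers to the induced metric.

### 3.3 Problem description

**Definition 4.** The set $\mathcal C$ is *almost globally asymptotically stable* (AGAS) if it is Lyapunov stable and, for almost every initial condition, every solution tends to $\mathcal C$. A network *fails* if $\mathcal C$ is not AGAS. A metric or an embedding is *universally synchronizing* if no network fails under the corresponding flow.

We ask whether universal synchronization can be decided from the coefficients of $g$ or $F$. Note that $\mathcal C$ is always stable, because the disagreement is smooth near $\mathcal C$ and vanishes exactly there. A network fails whenever it has a stable equilibrium outside $\mathcal C$.

### 3.4 Second-order conditions

A configuration or a net is *second-order critical* if, along every smooth variation, the relevant energy has zero first derivative and nonnegative second derivative.

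**Proposition 5.** *Consider the gradient descent flow of a function $f$ on a closed analytic Riemannian manifold.*

*(i) A local minimizer near which $f$ is analytic is a Lyapunov stable equilibrium.*

*(ii) If $f$ is analytic, then almost every trajectory converges to a second-order critical point.*

Both statements are known. Part (i) is due to Absil and Kurdyka (2006), whose argument works for any smooth metric. Part (ii) combines the convergence theorem of Łojasiewicz (1984) with the centre-stable manifold theorem (Shub, 1987, Theorem III.7).

Since $V$ is not differentiable everywhere, the intrinsic flow needs a separate statement. It is proved in Appendix A.

**Proposition 6.** *Let $(\mathcal M,g)$ be closed and analytic, and fix a network. If no net in $\mathcal N(x)$ with $x\notin\mathcal C$ is second-order critical, then $\mathcal C$ is AGAS for (3).*

The switch relies on the next lemma. Its proof treats an external field as one more agent, as in the ghost spin argument of Griffiths (1967).

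**Lemma 7.** *Let $f$ be a function of points $p_i\in\mathcal S^3$ of the form*
$$f=\sum_{\{i,j\}\in\mathcal E}\mu_{ij}|p_i-p_j|^2+\sum_i\alpha_i|p_i-1|^2,$$
*or a function of nets in $\mathcal S^3$ of the form*
$$f=\sum_{\{i,j\}\in\mathcal E}\int_0^1\big(\mu_{ij}|\dot p_{ij}|^2+\alpha_{ij}(t)|p_{ij}-1|^2\big)\,\mathrm dt,$$
*with nonnegative coefficients. Then $f=0$ at every second-order critical point.*

**PROOF.** Vary all points by $p\mapsto T_a^t(1)^{-1}T_a^t(p)$. Left multiplication is an isometry, so this changes $f$ exactly as if $T_a^t$ were applied to all points and also to the point $1$. By (1), the four second derivatives sum to at most $-2f$. Each of them is nonnegative. ∎

## 4 Main results

### 4.1 Intrinsic consensus

In this subsection, a *solution* of $P$ means a zero in positive integers.

**Theorem 8.** *Let $\mathcal M=\mathcal S^3\times\mathcal S^3\times\mathcal S^{211}$. From $P\in\mathbb Z[m_1,\dots,m_9]$ one can compute a polynomial metric $g$ on $\mathcal M$ with rational coefficients, and an integer $C_P$, with the following properties.*

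*(i) If $P$ has a solution, then $(\mathcal M,g)$ contains a closed curve of locally minimum length. Moreover, for all large $N$, the flow (3) on $\mathcal H_N$ has a stable equilibrium outside $\mathcal C$.*

*(ii) If $(\mathcal M,g)$ contains a closed curve of locally minimum length, then $P$ has a solution.*

*(iii) If a network of $N$ agents fails, then $P$ has a solution with $\max_jm_j\le C_PN$.*

The machine is a vector field on the third factor. As in Shevchenko et al. (2026), an irrational frequency is stored in a state variable so that all coefficients remain rational.

**Lemma 9.** *From $P$ one can compute a polynomial vector field $W$ tangent to $\mathcal S^{211}$ and a polynomial $Q\ge0$, both with rational coefficients, such that $\mathcal Z=\{Q=0\}\cap\mathcal S^{211}$ is invariant and the following hold.*

*(a) If an orbit in $\mathcal Z$ returns to its initial point after time $T>0$, then $P$ has a solution with $\max_jm_j\le C_0T$, where $C_0$ is an absolute constant.*

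*(b) If $P$ has a solution, then the periods of the orbits in $\mathcal Z$ include an interval.*

**PROOF.** We work on the sphere of radius $11$ in $\mathbb R^{212}$ and rescale at the end. The coordinates are
$$z,\ \zeta_j,\ A_j,\ B_j,\ v_{jk},\ v'_{jk}\in\mathbb C,\qquad \omega_j,\ \xi,\ r,\ r'\in\mathbb R,$$
with $1\le j\le9$ and $1\le k\le4$. Put
$$f_j=\frac4{(2-z)(2-\zeta_j)},\qquad \tilde f_j=z\,\partial_zf_j.$$
Let $F_{j1},\dots,F_{j4}$ be the real and imaginary parts of $f_j-A_j$ and $\tilde f_j-B_j$. Define a field $W_0$ by
$$\dot z=\mathbf iz,\quad \dot\zeta_j=-\mathbf i(1+\omega_j^2)\zeta_j,\quad \dot v_{jk}=\mathbf iF_{jk}v_{jk},\quad \dot v'_{jk}=\mathbf i\xi F_{jk}v'_{jk},$$
with all other coordinates constant. Set $W=\mu W_0$, where $\mu=(1+r^2)|2-z|^4\prod_j|2-\zeta_j|^2$. This field is polynomial and preserves the modulus of every coordinate.

Define $\mathcal Z$ by $|z|^2=|\zeta_j|^2=|v_{jk}|^2=|v'_{jk}|^2=1$, by $\xi^2=2$, and by the polynomial equation
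$$\prod_j(A_j^2-A_j)^{\deg P}\;P\Big(\frac{B_1}{A_1^2-A_1},\dots,\frac{B_9}{A_9^2-A_9}\Big)=0. \tag{5}$$
Let $Q$ be the sum of the squared moduli of these equations. The set $\mathcal Z$ is invariant. On $\mathcal Z$ the factor $\mu$ lies between $1$ and an absolute constant, so $W$ and $W_0$ have the same orbits there.

Suppose that $1+\omega_j^2=m_j/q_j$ in lowest terms. We average the series
$$f_j=\sum_{m,n\ge0}(z/2)^m(\zeta_j/2)^n$$
over a common period of $z$ and $\zeta_j$ under $W_0$. Only the terms for which $(m,n)$ is a multiple of $(m_j,q_j)$ survive. The quantity $\varrho_j=(z/2)^{m_j}(\zeta_j/2)^{q_j}$ is constant and satisfies $0<|\varrho_j|\le\frac14$. Therefore
$$\operatorname{mean}f_j=\frac1{1-\varrho_j},\qquad \operatorname{mean}\tilde f_j=\frac{m_j\varrho_j}{(1-\varrho_j)^2}. \tag{6}$$
If $A_j$ and $B_j$ equal these means, then $A_j^2-A_j\ne0$ and $B_j/(A_j^2-A_j)=m_j$.

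To prove (a), let an orbit return after $W_0$-time $T_0$. Then each $1+\omega_j^2$ is a rational number $m_j/q_j$, and $T_0$ is a multiple of $2\pi q_j$. Both $\int_0^{T_0}F_{jk}$ and $\xi\int_0^{T_0}F_{jk}$ belong to $2\pi\mathbb Z$. Since $\xi$ is irrational, the integral is zero. Thus $A_j$ and $B_j$ are the means (6), and (5) gives $P(m_1,\dots,m_9)=0$. Finally, $m_j\le122\,q_j\le122\,T_0$ and $T_0\le T\max_{\mathcal Z}\mu$.

To prove (b), take a solution. Put $q_j=\max(m_j-1,1)$ and $\omega_j^2=m_j/q_j-1\in[0,1]$. Take $\xi=\sqrt2$, start all rotating coordinates at $1$, and let $A_j,B_j$ be the means (6). Then $|A_j|\le\frac43$ and $|B_j|\le\frac49$, so the coordinates other than $r,r'$ have squared norm at most $111$. For every $r\in[0,1]$ we can therefore choose $r'$ so that the point lies in $\mathcal Z$. Each $F_{jk}$ has mean zero, so the orbit is periodic. Its period under $W$ is a constant divided by $1+r^2$. ∎

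**PROOF of Theorem 8.** Denote the switch, clock and register by $(p,\sigma,y)\in\mathcal M$. For a rational $\varepsilon>0$, put
$$\theta=\mathrm dy-\varepsilon W(y)\langle\mathbf i\sigma,\mathrm d\sigma\rangle,\qquad h=\sigma_2^2+\sigma_3^2,$$
$$g_1=|\mathrm d\sigma|^2+|\theta|^2,\qquad \varphi=(h+Q(y))|\mathrm d\sigma|^2+|\theta|^2.$$
The term $|\theta|^2$ is a version of Mañé's (1992) device for turning orbits into minimizers. The metric is
$$g=|\mathrm dp|^2+g_1+|p-1|^2\varphi. \tag{7}$$
By (1) and compactness, every small $\varepsilon$ satisfies
$$\mathcal Lg_1\le-(|\mathrm d\sigma|^2+|\mathrm dy|^2)\quad\text{on }\mathcal S^3\times\mathcal S^{211}. \tag{8}$$
Inequality (8) is decidable (Tarski, 1951), so a suitable $\varepsilon$ can be found by repeated halving.

Consider the vector field $X=(0,\mathbf i\sigma,\varepsilon W(y))$ on the set $\{h=0,\ Q=0\}$. It is tangent to this set and has unit length there.

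*Second-order critical nets.* Let $\gamma$ be a nonconstant second-order critical net. Its edges are geodesics. Vary $p$ alone and apply Lemma 7. This shows that $p$ is constant on the net, and that either $p=1$ or $\varphi(\dot\gamma,\dot\gamma)=0$ on every edge.

If $p=1$, then $E$ is the energy for $g_1$. By (8), one of the conformal variations of $(\sigma,y)$ has negative second derivative, which is a contradiction.

Hence $\varphi(\dot\gamma,\dot\gamma)=0$. On a nonconstant edge this gives $\theta(\dot\gamma)=0$, so $|\dot\sigma|$ equals the constant nonzero speed. It follows that $h=Q=0$ along the edge and that $\dot\gamma$ is a constant multiple of $X$.

Orient each nonconstant edge along $X$, and give it a flux equal to its weight times its length. The first variation at a vertex says that inflow equals outflow. There is therefore a directed cycle with at most $N$ edges. This cycle is a closed orbit of $X$. If its length is $L$, then $y$ follows $W$ in $\mathcal Z$ and returns after time $\varepsilon L$. By Lemma 9(a), $P$ has a solution with $\max_jm_j\le C_0\varepsilon L$.

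*Proof of (ii).* A closed curve of locally minimum length is a closed geodesic. Divide it into three equal arcs. By the Cauchy–Schwarz inequality, the resulting net is second-order critical, so the preceding argument applies.

*Proof of (iii).* By Proposition 6, a failing network has a nonconstant second-order critical net with minimizing edges. For this net, $L\le N\operatorname{diam}(\mathcal M,g)$. An upper bound on the diameter can be computed from the coefficients of $g$, and this yields $C_P$.

*Proof of (i).* By Lemma 9(b), some orbit in $\mathcal Z$ has a period that is a rational multiple of $2\pi\varepsilon$. Hence $X$ has a closed orbit $\gamma$ with $p=-1$. Let $L$ be its length, and put $\tau=\arg(\sigma_0+\mathbf i\sigma_1)$. Then $\int_\gamma\mathrm d\tau=L$. In the neighbourhood of $\gamma$ where $|p-1|^2>2$ and $h<\frac12$,
$$g\ge(1+2h)|\mathrm d\sigma|^2\ge(1+2h)(1-h)\,\mathrm d\tau^2\ge\mathrm d\tau^2.$$
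A closed curve uniformly close to $\gamma$ has the same integral of $\mathrm d\tau$. Its length is therefore at least $L$.

Now place $N$ agents equidistantly along $\gamma$, with $L/N$ below the injectivity radius. As in Markdahl (2018), this is a local minimizer of $V$ on $\mathcal H_N$. Indeed, nearby configurations span geodesic polygons of length at least $L$, so $V\ge L^2/(2N)$, with equality at the given configuration. The function $V$ is analytic there, and Proposition 5(i) gives stability. ∎

### 4.2 Extrinsic consensus

A *program* is a family of pairs of unit quaternions $(a_\beta,b_\beta)$ indexed by $\beta\in\{\pm1\}^6$. A *closed run of length $\ell$* is a sequence $\beta(1),\dots,\beta(\ell)$, where $\ell$ is a positive multiple of four, such that
$$a_{\beta(\ell)}\cdots a_{\beta(1)}=b_{\beta(\ell)}\cdots b_{\beta(1)}=1.$$

**Theorem 10.** *Let $\mathcal M=(\mathcal S^3)^{10}$. There is an $\varepsilon>0$ such that every program with all entries within $\varepsilon$ of $1$ determines a polynomial embedding $F$ of $\mathcal M$, of degree at most $23$ and in a fixed Euclidean space, with the following properties.*

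*(i) If a network of $N$ agents fails, then there is a closed run of length at most $N$.*

*(ii) If there is a closed run of length $\ell$, then the extrinsic flow on $\mathcal H_\ell$ has a stable equilibrium outside $\mathcal C$.*

*The embedding can be chosen to depend continuously on the program. Alternatively, for a rational program, it can be computed and has rational coefficients.*

Thus the smallest failing network has exactly as many agents as the shortest closed run has steps.

**PROOF.** We first design a function $c(x,x')$ and then show that it equals $|F(x)-F(x')|^2$ for an embedding $F$.

*Legal moves.* Write $x=(p,s)$ and $s=(\sigma,\beta,u,v)$. Here $p$ is the switch, $\sigma$ is the clock, $\beta\in(\mathcal S^3)^6$ selects an instruction, and $u,v\in\mathcal S^3$ are registers. Interpolate the program by
$$a(\beta)=\sum_{\bar\beta\in\{\pm1\}^6}a_{\bar\beta}\prod_{k=1}^6\frac{1+\bar\beta_k\operatorname{Re}\beta_k}2,$$
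and define $b(\beta)$ in the same way. Put
$$n(s)=(\sigma_0\sigma_1,\ \sigma_2,\ \sigma_3,\ \operatorname{Im}\beta_1,\dots,\operatorname{Im}\beta_6).$$
Then $n(s)=0$ exactly when $\sigma\in\{\pm1,\pm\mathbf i\}$ and $\beta\in\{\pm1\}^6$. Moreover, $|n(s)|$ is comparable to the distance from $(\sigma,\beta)$ to this finite set. Let
$$\psi(s,s')=|n(s)|^2+|n(s')|^2+|\sigma'-\mathbf i\sigma|^2+|u'-a(\beta)u|^2+|v'-b(\beta)v|^2,$$
and write $s\to s'$ if $\psi(s,s')=0$. A legal move thus advances the clock by a quarter turn, applies instruction $\beta$ to the registers, and leaves the next instruction free.

With $\nu(s)=n(s)\otimes\sigma$ and positive constants $K,\kappa$, the penalty is
$$\varphi=K|\nu(s)-\nu(s')|^2+\kappa\varphi_1,\qquad \varphi_1=|s-s'|^2\psi(s,s')\psi(s',s).$$
It is nonnegative, and it vanishes exactly when $s=s'$, $s\to s'$ or $s'\to s$.

*The function $c$.* Let $t=\langle\mathbf i\sigma,\sigma'\rangle$, which changes sign when $s$ and $s'$ are exchanged. Put
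$$\rho(s,s')=-t(1+t)\big(\langle(a(\beta)-1)u,u'\rangle+\langle(b(\beta)-1)v,v'\rangle\big),$$
and $r(s,s')=\rho(s,s')+\rho(s',s)$. The polynomial $r$ is symmetric, vanishes on the diagonal, and has coefficients of size $O(\varepsilon)$. Next put
$$\Phi(s)=\sigma\otimes\sigma\otimes(1,s)^{\otimes20},\qquad k(s,s')=\langle\Phi(s),\Phi(s')\rangle=\langle\sigma,\sigma'\rangle^2(1+\langle s,s'\rangle)^{20}.$$
The norm of $\Phi$ is constant. For positive constants $\eta,\Lambda$, define
$$c_1(s,s')=|s-s'|^2+r(s,s')+2\eta|\Phi(s)-\Phi(s')|^2,$$
$$c(x,x')=c_1(s,s')+(\Lambda+\eta k(s,s'))|p-p'|^2+\langle p-1,p'-1\rangle\,\varphi(s,s'). \tag{9}$$

We need the behaviour of $c_1$ near a legal move $\bar s\to\bar s'$. Let $\delta^2=|n(s)|^2+|n(s')|^2$. The variables $\sigma,\sigma',\beta,\beta'$ are within $O(\delta)$ of their barred values. Consequently $t-1$, $k$, $a(\beta)-a_{\bar\beta}$, $b(\beta)-b_{\bar\beta}$ and $|\beta-\beta'|^2-|\bar\beta-\bar\beta'|^2$ are all $O(\delta^2)$. Therefore
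$$c_1=\text{const}+|\sigma-\sigma'|^2+|u'-a_{\bar\beta}u|^2+|v'-b_{\bar\beta}v|^2+O(\delta^2). \tag{10}$$
The implied constant is uniform over all programs and does not depend on $K$, $\kappa$ or $\Lambda$.

*Choice of constants.* The constants are rational and are chosen in the order $\eta$, then $\varepsilon$ and $\kappa$, then $K$, then $\Lambda$. None of them depends on the program.

If a smooth symmetric function $f(s,s')$ vanishes on the diagonal, then so does its differential. The function $\mathcal Lf$ is again symmetric and zero on the diagonal, so $|\mathcal Lf|\le C\|f\|_{C^4}|s-s'|^2$. By (1), taking first $\eta$ and then $\varepsilon$ small gives
$$\mathcal Lc_1\le-|s-s'|^2. \tag{11}$$

Put $\Psi(x)=(\Phi(s),\,p\otimes\Phi(s))$ and $\Xi(x)=(p-1)\otimes\nu(s)$. Write $\Delta$ for the difference between the values at $x$ and $x'$. Since $|\sigma|=1$, the components of $\Psi$ span all polynomials on $\mathcal M$ of degree at most $1$ in $p$ and at most $20$ in $s$. This has two consequences.

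First, $(p-1)|\nu(s)|^2=\mathbf B\Psi(x)$ for a fixed rational matrix $\mathbf B$.

Second, the symmetric polynomial $r+\kappa\langle p-1,p'-1\rangle\varphi_1$ equals $\Psi(x)^\top\mathbf A\Psi(x')$ for a symmetric matrix $\mathbf A$ that depends linearly on its coefficients. The polynomial vanishes on the diagonal, so it also equals $-\frac12\Delta\Psi^\top\mathbf A\,\Delta\Psi$. Decrease $\varepsilon$ and choose $\kappa$ so that $\|\mathbf A\|\le\eta$.

Direct expansion gives
$$|\Delta\Psi|^2=2|\Delta\Phi|^2+k|\Delta p|^2,\qquad \langle p-1,p'-1\rangle|\Delta\nu|^2=|\Delta\Xi|^2-\langle\mathbf B\Delta\Psi,\Delta p\rangle.$$
Substituting in (9),
$$c=|\Delta s|^2+K|\Delta\Xi|^2+\Delta\Psi^\top\big(\eta\mathbf I-\tfrac12\mathbf A\big)\Delta\Psi-K\langle\mathbf B\Delta\Psi,\Delta p\rangle+\Lambda|\Delta p|^2. \tag{12}$$
Choose $K$ large, as required in the proof of (ii) below. Finally, choose $\Lambda$ so large that $\Lambda+\eta k>\varphi/2$ everywhere and (12) is a positive definite quadratic form in $\Delta\Theta$, where $\Theta=(s,\Xi,\Psi,p)$.

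*The embedding.* Write this form as $|\mathbf L\Delta\Theta|^2$ with $\mathbf L$ injective, and set $F=\mathbf L\Theta$. Since $\Theta$ includes $(p,s)$, the map $F$ is an embedding, and $|F(x)-F(x')|^2=c(x,x')$.

The positive square root gives a continuous choice of $\mathbf L$. For a rational program, diagonalize the form over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. This gives a computable rational $\mathbf L$ of fixed size. The choices differ by an isometry and define the same flow.

*Proof of (i).* By Proposition 5(ii), a failing network has a second-order critical point $x\notin\mathcal C$. Since
$$\langle p-1,p'-1\rangle=\tfrac12\big(|p-1|^2+|p'-1|^2-|p-p'|^2\big),$$
the function $U$, with all $s_i$ frozen, is a constant plus a function as in Lemma 7. Its coefficients are
$$\mu_{ij}=\tfrac12w_{ij}\big(\Lambda+\eta k-\tfrac12\varphi\big)(s_i,s_j)>0,\qquad \alpha_i=\tfrac14\sum_jw_{ij}\varphi(s_i,s_j).$$
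Hence all switches have a common value $p$, and either $p=1$ or $\varphi$ vanishes on every edge.

If $p=1$, then $U=\frac12\sum w_{ij}c_1(s_i,s_j)$ as a function of the $s_i$. By (11), second-order criticality forces $s_i=s_j$ on every edge. This contradicts $x\notin\mathcal C$.

So every edge satisfies $s_i=s_j$, $s_i\to s_j$ or $s_j\to s_i$, and these cases are mutually exclusive. Also $\mathrm d\varphi=0$ on every edge, because $\varphi\ge0$. Rotate the clock of agent $i$ by $\sigma\mapsto e^{\mathbf i\vartheta}\sigma$. The derivative of $c(x_i,x_j)$ at $\vartheta=0$ is $0$ in the first case. By (10), it is $-2$ in the second case and $2$ in the third. Criticality gives
$$\sum_{j:\,s_i\to s_j}w_{ij}=\sum_{j:\,s_j\to s_i}w_{ij}\qquad\text{for every }i,$$
where the sums run over the neighbours of $i$.

At least one edge is a legal move, since $x\notin\mathcal C$. There is thus a directed cycle of $\ell\le N$ legal moves. The clock returns to its initial value, so $4$ divides $\ell$. The registers also return, so the instructions form a closed run.

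*Proof of (ii).* Given a closed run, give agent $j$ the switch $-1$, the clock $\bar\sigma_j=\mathbf i^j$ and the instruction $\beta(j)$. Start both registers at $1$ and update them along the cycle. Then $\bar s_j\to\bar s_{j+1}$ for every $j$ modulo $\ell$. In this paragraph, subscripts on $\sigma$ label agents, and $n_j=n(s_j)$.

Near this configuration, $\langle p_j-1,p_{j+1}-1\rangle\ge3$ and $|\langle\sigma_j,\sigma_{j+1}\rangle|\le\frac12$. The second inequality implies
$$|\nu(s_j)-\nu(s_{j+1})|^2\ge\tfrac12(|n_j|^2+|n_{j+1}|^2).$$
By (9) and (10),
$$c(x_j,x_{j+1})-c(\bar x_j,\bar x_{j+1})\ge-2\langle\sigma_j,\sigma_{j+1}\rangle+\big(\tfrac32K-C\big)(|n_j|^2+|n_{j+1}|^2).$$
Write $\sigma_j=\bar\sigma_j+\xi_j$ and sum over $j$. The terms linear in $\xi_j$ cancel, because $\bar\sigma_{j-1}+\bar\sigma_{j+1}=0$. The remaining terms $\langle\xi_j,\xi_{j+1}\rangle$ are $O(|n_j|^2+|n_{j+1}|^2)$. Thus
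$$U(x)-U(\bar x)\ge\big(\tfrac32K-C'\big)\sum_j|n_j|^2,$$
where $C'$ is independent of the program, $\ell$, $K$ and $\Lambda$. For $K\ge C'$ the configuration is a local minimizer. It is stable by Proposition 5(i). ∎

## 5 Consequences

**Corollary 11.** *Consider either the intrinsic flow for polynomial metrics on $\mathcal S^3\times\mathcal S^3\times\mathcal S^{211}$, or the extrinsic flow for polynomial embeddings of $(\mathcal S^3)^{10}$. In both cases the coefficients are rational.*

*(i) Universal synchronization is undecidable. So is almost global synchronization on all members of any fixed class of networks that contains the cycles $\mathcal H_N$.*

*(ii) No computable function of the input bounds the size of the smallest failing network whenever one exists.*

*(iii) The universally synchronizing inputs are not recursively enumerable.*

*In the intrinsic case, the existence of a closed curve of locally minimum length is also undecidable.*

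**PROOF.** For the extrinsic case we convert an instance of Theorem 2 into a rational program. The quaternions $q_1=(3+4\mathbf i)/5$ and $q_2=(3+4\mathbf j)/5$ generate a free group, by the following classical argument. Modulo $5$, the quaternions form the algebra of $2\times2$ matrices, and $3\pm4\mathbf i$ and $3\pm4\mathbf j$ have rank one. A product of rank one matrices vanishes only if some adjacent product vanishes. In a reduced word, every adjacent product has real part $-7$ or $9$. Hence the numerator of a nonempty reduced word is nonzero modulo $5$, and the word differs from $1$.

Suitable positive powers of $q_1$ and $q_2$ are arbitrarily close to $1$ and still generate freely. We can therefore compute a faithful representation of $\mathsf F_2$ that sends all words of the instance to within $\varepsilon$ of $1$. Fill the 64 slots of a program with the 48 pairs, repeating some. Any identity product can be repeated four times, so the instance is solvable exactly when there is a closed run.

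Theorems 8 and 10 now reduce an undecidable problem to each of the two settings. A solvable instance gives a failing cycle, and an unsolvable one gives universal synchronization. This proves (i).

A computable bound on the failing network would bound the solution, by Theorem 8(iii) or Theorem 10(i). A finite search would then decide the instance, which proves (ii). Solvable instances are recursively enumerable, so unsolvable ones are not, which proves (iii). The last assertion follows from Theorem 8(i) and (ii). ∎

Part (iii) covers any sound method whose certificates can be checked by an algorithm. Every such method, including any hierarchy of sum-of-squares tests, misses some universally synchronizing manifold.

**Example 12.** Take $a_\beta=e^{\mathbf i\vartheta}$ and $b_\beta=1$ for all $\beta$, with $\vartheta\in[0,\varepsilon/2]$. Theorem 10 gives a continuous path $F_\vartheta$ of polynomial embeddings. The embedding $F_\vartheta$ is universally synchronizing exactly when $\vartheta/\pi$ is irrational. If $\vartheta=2\pi m/q$ in lowest terms, then the smallest failing network has exactly $\operatorname{lcm}(4,q)$ agents.

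This family is compact in the smooth topology. Hence the size of the smallest failing network cannot be bounded using only dimension, curvature, reach, diameter and volume.

**Remark 13.** The stable equilibria constructed above are not isolated, since all switches can be moved together near $-1$. In this respect they resemble the equilibria on the capsule in Markdahl (2018). We do not prove that the existence of an exponentially stable equilibrium outside $\mathcal C$ is undecidable.

## 6 Conclusions

The fundamental group obstructs almost global synchronization, but no algorithmically checkable condition completes it to a characterization for general polynomial metrics or embeddings. This is already so on one simply connected manifold for each flow, and for unweighted cycles. The other known obstruction, a closed curve of locally minimum length, cannot itself be recognized by an algorithm. Effective characterizations must therefore restrict the class of geometries, for example to homogeneous spaces or to low dimensions. We do not know the least dimension in which undecidability occurs.

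## References

Absil, P.-A. and Kurdyka, K. (2006). On the stable equilibrium points of gradient systems. *Systems Control Lett.* 55, 573–577.

Alberti, G., Ambrosio, L. and Cannarsa, P. (1992). On the singularities of convex functions. *Manuscripta Math.* 76, 421–435.

Bell, P. C. and Potapov, I. (2010). On the undecidability of the identity correspondence problem and its applications for word and matrix semigroups. *Int. J. Found. Comput. Sci.* 21, 963–978. Numbering as in arXiv:0902.1975.

Blondel, V. D. and Tsitsiklis, J. N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41, 135–140.

Bolte, J., Daniilidis, A. and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 1205–1223.

Cheng, H. Y. (2024). Stable geodesic nets in convex hypersurfaces. *J. Geom. Anal.* 34.

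Griffiths, R. B. (1967). Correlations in Ising ferromagnets. II. *J. Math. Phys.* 8, 484–489.

Howard, R. and Wei, S. W. (1986). Nonexistence of stable harmonic maps to and from certain homogeneous spaces and submanifolds of Euclidean space. *Trans. Amer. Math. Soc.* 294, 319–331.

Jones, J. P. (1982). Universal Diophantine equation. *J. Symbolic Logic* 47, 549–571.

Kajigaya, T. (2023). Nonexistence of stable discrete maps into some homogeneous spaces of nonnegative curvature. arXiv:2306.14098.

Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

Lawson, H. B. and Simons, J. (1973). On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.* 98, 427–450.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117.

Mañé, R. (1992). On the minimizing measures of Lagrangian dynamical systems. *Nonlinearity* 5, 623–638.

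Markdahl, J. (2018). A geometric obstruction to almost global synchronization on Riemannian manifolds. arXiv:1808.00862.

Markdahl, J. (2021). Synchronization on Riemannian manifolds: Multiply connected implies multistable. *IEEE Trans. Automat. Control* 66. arXiv:1906.07452.

Markdahl, J., Thunberg, J. and Gonçalves, J. (2018). Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 1664–1675.

McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 1427–1454.

Nabutovsky, A. (1996). Fundamental group and contractible closed geodesics. *Comm. Pure Appl. Math.* 49, 1257–1270.

Sarlette, A. and Sepulchre, R. (2009). Consensus optimization on manifolds. *SIAM J. Control Optim.* 48, 56–76.

Shevchenko, I. O., Liu, J. and Liu, X. (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

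Shub, M. (1987). *Global Stability of Dynamical Systems.* Springer.

Tamm, M. (1981). Subanalytic sets in the calculus of variation. *Acta Math.* 146, 167–199.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.

Tron, R., Afsari, B. and Vidal, R. (2013). Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control* 58, 921–934.

## A Proof of Proposition 6

Let $m=\dim\mathcal M^N$, and let $d$ be the product distance. Let $\Omega\subset\mathcal M^N$ be the open set where no agent lies in the cut locus of a neighbour. Its complement is null, and $V$ is analytic on $\Omega$. We identify a geodesic net with its vertices and initial velocities.

*Step 1: the backward flow.* The function $V$ is semiconcave, and the vectors on the right of (3) are supergradients of $V$. Hence two solutions $y,\tilde y$ of the time-reversed inclusion satisfy $\frac{\mathrm d}{\mathrm dt}d(y,\tilde y)\le C\,d(y,\tilde y)$. The reversed inclusion therefore defines a semiflow $R_t$ that is $e^{Ct}$-Lipschitz. Every solution of (3) satisfies $x(s)=R_{t-s}(x(t))$ for $s\le t$. Each $R_t$ maps null sets to null sets.

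*Step 2: two null sets.* Apply Fubini's theorem to the null sets $R_t(\mathcal M^N\setminus\Omega)$. For almost every initial condition, every solution lies in $\Omega$ at almost all times.

The set where the superdifferential of a semiconcave function has dimension at least two has Hausdorff dimension at most $m-2$ (Alberti et al., 1992). Its images under all the maps $R_t$ form a set of dimension at most $m-1$. We discard those initial conditions too.

At every time, $\mathcal N(x(t))$ then consists of one net, or of two nets that differ in a single edge. Indeed, three minimizing geodesics on one edge have initial velocities of equal length, which are not collinear. If two different edges each have two minimizing geodesics, then the corresponding differences of $G$ have different supports and are linearly independent. Either situation gives a superdifferential of dimension at least two.

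*Step 3: convergence.* The set $I=\{t\mid x(t)\in\Omega\}$ is open and has full measure. On $I$ we have $\dot x=-\nabla V$. The distance on a closed analytic manifold is subanalytic (Tamm, 1981), so $V$ satisfies the Łojasiewicz gradient inequality (Bolte et al., 2007). The usual length estimate then shows that $x(t)$ has finite length and converges to some $x^*$.

By Step 1, $|\dot x(s)|\le e^C|\dot x(t)|$ for $s,t\in I$ with $s\le t\le s+1$. Integrating in $t$ shows that $|\dot x(s)|\to0$ as $s\to\infty$ in $I$.

*Step 4: the limit nets.* For $t\in I$, let $\gamma(t)$ be the unique element of $\mathcal N(x(t))$. For any $t$, let $\Gamma_t\subset\mathcal N(x(t))$ be the set of limits of $\gamma(t')$ as $t'\to t$ within $I$. These sets are nonempty and depend upper semicontinuously on $t$. By Step 3, $\max_{\Gamma_t}|G|\to0$.

Two elements of $\Gamma_t$ differ in only one edge. The difference of their initial velocities is therefore controlled by the difference of their values of $G$. Hence $\operatorname{diam}\Gamma_t\to0$.

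The set $\Gamma_\infty$ of limit nets as $t\to\infty$ is compact and lies in $\mathcal N(x^*)\cap\{G=0\}$. It is also connected. Otherwise it would split into two parts with separated neighbourhoods. For large $t$, each $\Gamma_t$ would lie in exactly one of them, and upper semicontinuity would divide a half-line into two disjoint nonempty closed sets.

Suppose that $x^*\notin\mathcal C$. It remains to show that $x(0)$ lies in a fixed null set. There are two cases.

*Step 5: some $\gamma^*\in\Gamma_\infty$ has no edge with conjugate endpoints.* Then $\gamma^*$ is isolated in $\mathcal N(x^*)$, so $\Gamma_\infty=\{\gamma^*\}$. By the inverse function theorem, the geodesic nets near $\gamma^*$ are parametrized by their vertices, and their energy $\tilde V$ is smooth. For large $t$, the solution follows $-\nabla\tilde V$.

The net $\gamma^*$ is critical, so by hypothesis it has a variation field with negative second variation. On each edge, replace this field by the Jacobi field with the same end values. This does not increase the index form, because the edges are minimizing. Thus the Hessian of $\tilde V$ at $x^*$ has a negative eigenvalue.

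By the centre-stable manifold theorem, $\gamma^*$ has a neighbourhood such that the trajectories remaining in it forever lie in a null subset of $\mathcal M^N$. Countably many such neighbourhoods cover all possible $\gamma^*$. So $x(0)$ lies in the union of the images of countably many null sets under $R_1,R_2,\dots$, and this union is null.

*Step 6: every net in $\Gamma_\infty$ has an edge with conjugate endpoints.* On such an edge, let $J\ne0$ be a Jacobi field that vanishes at both ends. Let $Y$ be a field with $Y(0)=0$ and $Y(1)=J'(1)$. The index form of $Y-\lambda J$ equals that of $Y$ minus $2\lambda|J'(1)|^2$. It tends to $-\infty$ as $\lambda\to\infty$, while the end values stay fixed.

The index form depends continuously on the geodesic. Away from the cut locus, the Hessian of $\frac12d_g^2$ is its minimum over fields with given end values. All edge terms have Hessians bounded above. It follows that the Laplacian of $V$ at $x(t)$ tends to $-\infty$ along $I$.

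For a large integer $T$, the point $x(T)$ therefore lies in the set $\mathcal A$ of points that admit a solution staying in $\Omega$, with Laplacian at most $-1$, at almost all times. We show that $\mathcal A$ is null.

Fix $t$, and let $y$ be the point reached at time $t$ by such a solution. Cover all of $[0,t]$, except for a set of length $\delta$, by finitely many disjoint compact intervals on which $R_s(y)\in\Omega$. On these intervals the backward flow is locally smooth and has divergence at most $-1$ along the trajectory. On the remaining intervals, use the Lipschitz bound of Step 1.

On a small neighbourhood of $y$, the map $R_t$ thus multiplies outer measure by at most $2e^{-(t-\delta)+mC\delta}$. This is at most $3e^{-t}$ when $\delta$ is small. Cover all such points $y$ by countably many of these neighbourhoods and make them disjoint. The outer measure of $\mathcal A$ is then at most $3e^{-t}\operatorname{vol}(\mathcal M^N)$ for every $t$. Hence $\mathcal A$ is null, and so is $\bigcup_{T\in\mathbb N}R_T(\mathcal A)$, which contains $x(0)$.

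Outside a null set of initial conditions, every solution therefore converges to a point of $\mathcal C$. Since $\mathcal C$ is stable, it is AGAS. ∎
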